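\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\calU}{\mathcal U}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calO}{\mathcal O}
\newcommand{\calB}{\mathcal B}
\newcommand{\DA}{\mathcal D(A)}
\newcommand{\BR}{\mathbb R}
\newcommand{\BD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\f}{\mathfrak f}
\newcommand{\Liy}{L^2(I;Y)}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
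\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}: (#2).}\ }
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Second Order Differentiability of the Value Function for Norm-Constrained Stabilization of Heat Equations with Polynomial Nonlinearities: A Sharp Logarithmic Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Infinite horizon optimal stabilization under a pointwise in time bound on the Hilbert norm of the control is investigated. The state equation is a heat equation in dimension $d\le3$ with stabilizable linear part and a polynomial nonlinearity, at most cubic if $d=3$. Near every local solution which satisfies the second order sufficient condition, the local value function is shown to be of class $C^2$ in the $H^1(\Omega)$ norm, and its Hessian has the modulus of continuity $1/|\log r|$. Neither strict complementarity nor smallness of the initial state is assumed. The modulus is attained for the linear heat equation with one localized actuator. The proof continues the optimality system to imaginary time. It also shows that, for every local solution, the junctions between active and inactive arcs can accumulate only at the initial time. This property fails for box constraints on two actuators.
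\end{abstract}

\section{Introduction.}

The regularity beyond $C^1$ of value functions for norm-constrained stabilization of semilinear parabolic equations is the subject of this paper. Kunisch and Priyasad \cite{KP2} proved that, for small initial data in $H^1(\Omega)$, local value functions are differentiable with a Lipschitz continuous gradient. The optimal control has the form $u=\PP(\varphi)$. Here $\varphi=\alpha^{-1}B^*p$ is determined by the adjoint state $p$, and $\PP$ is the projection onto the ball of radius $\eta$ in the control space. This projection has a kink on the sphere $\|\varphi\|=\eta$. An essential step in \cite{KP2} is that $\varphi(t)$ stays inside the ball for large $t$. We ask what happens before that. How much time can $\varphi$ spend on or near the sphere, and how much of the kink is passed on to the value function?

We answer these questions for stabilizable heat equations with polynomial nonlinearities in dimension $d\le3$, of degree at most three if $d=3$. Along every local solution, the times at which $\|\varphi(t)\|=\eta$ can accumulate only at $t=0$, and the time spent within distance $\eps$ of the sphere is $O(1/|\log\eps|)$. In particular, strict complementarity always holds almost everywhere. If the second order condition of \cite{KP2} is satisfied, then the local value function $\V$ is of class $C^2$, and
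\[
\|\V''(y_0^1)-\V''(y_0^2)\|\le \frac{C}{\big|\log\|y_0^1-y_0^2\|_{H^1(\Omega)}\big|}.
\]
No smallness of the initial state is needed. For these equations this also confirms the suggestion in \cite[Section 1]{KP2} that a second order condition could replace smallness. The logarithm cannot be improved. It is attained for the linear heat equation with one nonnegative localized actuator and a sufficiently large control weight, so that the Hessian need not be H\"older continuous with any exponent.

The main difficulty is that $\varphi$ is in general not analytic in time. Each kink of the control enters the state, and through the running cost it enters the adjoint state. Moreover, the optimality system is of forward-backward type and cannot be continued from a junction time as an initial value problem. In \emph{imaginary} time, however, the unconstrained optimality system is a well-posed Schr\"odinger system. Starting it from each point of the constrained trajectory, we extend $\|\varphi\|^2-\eta^2$ to a function $S$ of complex time with
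\begin{equation}\label{eq:intro}
|\bar\partial S(z)|\le C\,|S(\re z)|.
\end{equation}
This inequality is nonlocal. Nevertheless it forces the real zeros and sublevel sets of $S$ to behave like those of a bounded holomorphic function.

Our class of equations is narrower than the abstract one of \cite{KP2}, since we use self-adjointness of the linear part and the polynomial form of the nonlinearity. It contains the Schl\"ogl model and the quartic model treated there. It also matters that the ball is described by a single inequality. If it is replaced by a square in $\BR^2$, junction times can accumulate at a positive time.

Let us turn to related work. First order differentiability with respect to $L^2(\Omega)$ data is obtained in \cite{KP1}, and for finite horizon problems without control cost in \cite{DJV}. For the finite dimensional constrained regulator see \cite{GS}. Without constraints, higher differentiability near the steady state follows from the inverse function theorem \cite{BKP}. With constraints, the sensitivity theory of parabolic problems gives directional derivatives, and strict complementarity is imposed as a hypothesis to make them linear, see \cite{Gri,Mal}. In finite dimensions, switchings of piecewise analytic systems are bounded in \cite{Bru,Sus}. For the one-dimensional heat equation with terminal observation the adjoint state is holomorphic in time. This is used in \cite{TW} to show that switching points can accumulate only at the final time, and \cite{Chr} gives a bang-bang control for which they do. We know of no earlier result on the junction times or on the continuity of the Hessian for the present problem. Several of our tools are classical: complex time for nonlinear parabolic equations \cite{HM}, extensions with small $\bar\partial$-derivative \cite{Dyn}, the similarity principle \cite{Vek}, and the two-constants theorem \cite{Ran}. We adapt the last two to \eqref{eq:intro}.

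Section 2 fixes the problem and states the three main theorems. Section 3 derives the optimality system for data of any size. The junction times are analyzed in Section 4, and the second derivative of the value function in Section 5. Section 6 treats global value functions and contains the examples which show sharpness.

\section{Second order differentiability of the value function}

\subsection{Problem formulation}

Let $\Omega\subset\BR^d$, $d\le3$, be a bounded domain of class $C^{1,1}$ and $I=(0,\infty)$. On $Y=L^2(\Omega)$ let $A=\Delta+c_0$, $c_0\in\BR$, with homogeneous Neumann or Dirichlet conditions. Correspondingly $V=H^1(\Omega)$ or $V=H_0^1(\Omega)$. Let $\calU$ be a real Hilbert space, $B\in\calL(\calU,Y)$, and $\alpha,\eta>0$. We put
\[
W=L^2(I;\DA)\cap H^1(I;Y),\quad U=L^2(I;\calU),\quad U_{ad}=\{u\in U:\|u(t)\|_\calU\le\eta\text{ a.e.}\}.
\]
For $y_0\in V$ the problem is
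\begin{equation}\tag{$P$}\label{P}
\inf_{(y,u)\in W\times U_{ad}}J(y,u),\qquad J(y,u)=\frac12\int_0^\infty\|y\|_Y^2\,dt+\frac\alpha2\int_0^\infty\|u\|_\calU^2\,dt,
\end{equation}
subject to
\begin{equation}\label{eq:state}
y_t=Ay+\f(y)+Bu,\qquad y(0)=y_0 .
\end{equation}
Local solutions are understood in the norm of $W\times U$. The infimum in \eqref{P} is called the global value function. It equals $+\infty$ if there is no feasible pair.

\subsection{Assumptions and further notation}

The following assumptions are in force throughout the paper.

\begin{assumption}\label{A1}
There is $K\in\calL(Y,\calU)$ such that $e^{(A-BK)t}$ is exponentially stable on $Y$.
\end{assumption}

\begin{assumption}\label{A2}
$\f$ is a real polynomial of degree at most $m$ with $\f(0)=\f'(0)=0$. Here $m\ge3$ is arbitrary if $d\le2$, and $m=3$ if $d=3$.
\end{assumption}

Fix $\rho\ge0$ such that $\Lambda=\rho-A$ is positive definite. Its eigenvalues are $\lambda_j$, with orthonormal eigenfunctions $e_j$. We use the norms $\|v\|_V=\|\Lambda^{1/2}v\|_Y$ and $\|v\|_{\DA}=\|\Lambda v\|_Y$, which are equivalent to those of $H^1(\Omega)$ and $H^2(\Omega)$. Recall that $W$ embeds into $C_b(\bar I;V)$, that its elements tend to $0$ in $V$ as $t\to\infty$, and that the restriction $W\to L^2(0,T;V)$ is compact. Since $V\subset L^{2m}(\Omega)$,
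\begin{equation}\label{eq:prod}
\|v_1\cdots v_n\|_Y\le C\|v_1\|_V\cdots\|v_n\|_V,\qquad 1\le n\le m .
\end{equation}
Hence $\f(y)$ and $\f'(y)p$ are smooth functions of $(y,p)\in W^2$ with values in $\Liy$. By duality, multiplication by a product of at most $m-1$ elements of $V$ is bounded from $Y$ to $V'$. We write $\hat t=\min(t,1)$, and $|E|$ for the Lebesgue measure of $E\subset\BR$.

Let $\PP$ be the projection of $\calU$ onto the closed ball of radius $\eta$. An \emph{extremal} is a pair $(y,p)\in W^2$ with
\begin{equation}\label{eq:OS}
y_t=Ay+\f(y)+B\,\PP(\varphi),\qquad p_t=-Ap-\f'(y)p+y,\qquad \varphi=\alpha^{-1}B^*p .
\end{equation}
By Proposition \ref{prop:adj}, each local solution $(\bar y,\bar u)$ has a unique adjoint state $\bar p$ such that $(\bar y,\bar p)$ is an extremal and $\bar u=\PP(\alpha^{-1}B^*\bar p)$. For an extremal and $\eps\ge0$ we set
\[
\Theta_\eps=\big\{t>0:\ \big|\,\|\varphi(t)\|_\calU-\eta\,\big|\le\eps\big\}.
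\]
The elements of $\Theta_0$ are called \emph{junction times}. They include the times at which the sphere is only touched.

For a local solution $(\bar y,\bar u)$ and $(v,w)\in W\times U$ let
\[
\calE(v,w)=\big(v_t-Av-\f'(\bar y)v-Bw,\ v(0)\big)\in\Liy\times V .
\]
The second order sufficient condition of \cite[Section 3.3]{KP2} requires that, for some $\kappa>0$ and all $(v,w)\in\ker\calE$,
\begin{equation}\label{eq:SOC}
Q(v,w):=2J(v,w)-\int_0^\infty(\bar p,\f''(\bar y)v^2)_Y\,dt\ \ge\ \kappa\|(v,w)\|^2_{W\times U}.
\end{equation}

\subsection{Main Theorems}

The first theorem needs no second order condition.

\begin{thm}\label{thm:junction}
Let \eqref{A1} and \eqref{A2} hold. For every $R>0$ there is $C>0$ such that each extremal with $\|y\|_W+\|p\|_W\le R$ satisfies
\begin{equation}\label{eq:junction}
\sum_{t\in\Theta_0}\hat t\le C,\qquad |\Theta_\eps|\le\frac{C}{\log(1/\eps)},\qquad |\Theta_\eps\cap[\delta,\infty)|\le C\eps^{\delta/C}
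\end{equation}
for $0<\eps\le\frac12\min(\eta,1)$ and $0<\delta\le1$. In particular, it has at most $C/\delta$ junction times in $[\delta,\infty)$.
\end{thm}

\begin{thm}\label{thm:C2}
Let \eqref{A1} and \eqref{A2} hold. Let $(\bar y,\bar u)$ be a local solution of \eqref{P} for some $\bar y_0\in V$, and assume \eqref{eq:SOC}. Then there are $\varrho,C>0$ and an open ball $\calB\subset V$ with center $\bar y_0$ and radius less than $1/4$ with the following properties.
\begin{enumerate}
\item[(i)] For $y_0\in\calB$, the cost has a unique minimizer $(y,u)$ among the feasible pairs with $\|y-\bar y\|_W<\varrho$. With $p$ its adjoint state, $y_0\mapsto(y,u,p)$ belongs to $C^1(\calB;W\times U\times W)$.
\item[(ii)] The local value function $\V(y_0)=J(y,u)$ belongs to $C^2(\calB)$, and $\V'(y_0)h=-(p(0),h)_Y$. For distinct $y_0^1,y_0^2\in\calB$,
\begin{equation}\label{eq:modulus}
\|\V''(y_0^1)-\V''(y_0^2)\|_{\calL(V,V')}\le\frac{C}{\log\big(1/\|y_0^1-y_0^2\|_V\big)} .
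\end{equation}
\item[(iii)] $\V''$ is H\"older continuous near each $y_0\in\calB$ for which $\|B^*p(0)\|_\calU\ne\alpha\eta$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:SOC} holds for small data by \cite[Proposition 3.3]{KP2}. Further cases are given in Corollary \ref{cor:global}. The third theorem shows that \eqref{eq:modulus} and the second bound in \eqref{eq:junction} are optimal.

\begin{thm}\label{thm:sharp}
Let $A$ be the Dirichlet Laplacian, $\f=0$, $\calU=\BR$ and $Bu=ub$. Assume that $b\in Y\setminus\{0\}$ is nonnegative and vanishes on a nonempty open subset of $\Omega$, and that $\alpha\ge2\|A^{-1}b\|_Y^2$. Then for every $\eta>0$ there are $y_*\in V$ and $c>0$ such that the global value function $\V$ is of class $C^2$ near $y_*$, and
\[
\big[\V''((1+s)y_*)-\V''(y_*)\big](y_*,y_*)\ge\frac{c}{\log(1/s)}
\]
for all small $s>0$. The solution for $y_*$ satisfies $|\Theta_s|\ge c/\log(1/s)$ for these $s$.
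\end{thm}

\section{Optimality conditions}

\subsection{Regular point condition and adjoint state}

We follow \cite[Section 3.2]{KP2}, but apply the stabilizing feedback only at large times. This removes the smallness assumption.

\begin{lemma}\label{lem:stab}
Let $y\in W$.
\begin{enumerate}
\item[(i)] For all large $T$ and all $(r,h)\in\Liy\times V$, the equation
\[
z_t=\big(A+\f'(y)-\one_{(T,\infty)}BK\big)z+r,\qquad z(0)=h,
\]
has a solution $z\in W$. With $C$ independent of $T$,
\[
\|z\|_W\le C_T\big(\|h\|_V+\|r\|_{L^2(0,T;Y)}\big)+C\|r\|_{L^2(T,\infty;Y)}.
\]
\item[(ii)] If $q\in W$ solves $q_t+Aq+\f'(y)q=0$ and $B^*q(t)=0$ for all large $t$, then $q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:prod}, $\|\f'(y(t))\|_{\calL(V,Y)}$ is bounded and tends to $0$ as $t\to\infty$. On $(0,T)$ we therefore have a lower order perturbation of the heat equation. The generator $A-BK$ of an exponentially stable analytic semigroup has maximal $L^2$-regularity on half-lines, see \cite[Part II, Chapter 1]{BPDM}. On $(T,\infty)$ the term $\f'(y)z$ is absorbed by a Neumann series if $T$ is large. This proves (i).

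For (ii) take $T$ so large that $B^*q=0$ on $(T,\infty)$, and use (i) with $(r,h)=(q,0)$. Then $\frac{d}{dt}(z,q)_Y=\|q\|_Y^2$, and the left hand side has integral zero over $I$.
\end{proof}

For $y=\bar y$, part (i) shows in particular that $\calE$ is surjective.

\begin{prop}\label{prop:adj}
For each local solution $(\bar y,\bar u)$ of \eqref{P} there is a unique $\bar p\in W$ such that $(\bar y,\bar p)$ is an extremal and $\bar u=\PP(\alpha^{-1}B^*\bar p)$.
\end{prop}

\begin{proof}
Given $(r,h)$, let $z$ be the solution from Lemma \ref{lem:stab}(i) for $y=\bar y$ and the data $(r-\one_{(T,\infty)}B\bar u,h)$. Put $w=\bar u$ on $(0,T)$ and $w=-Kz$ on $(T,\infty)$. Then $\calE(z,w-\bar u)=(r,h)$. Fix $T$ such that $\|\bar u\|_{L^2(T,\infty;\calU)}$ is sufficiently small. The estimate of the lemma then gives $w\in U_{ad}$ for all small $(r,h)$. Hence $0$ is an interior point of $\calE(W\times(U_{ad}-\bar u))$.

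Under this regular point condition the multiplier rule \cite{ZK} provides $\bar p\in\Liy$ with
\[
(v_t-Av-\f'(\bar y)v,\bar p)_{\Liy}+(\bar y,v)_{\Liy}=0,\qquad(\alpha\bar u-B^*\bar p,u-\bar u)_U\ge0
\]
for all $v\in W$ with $v(0)=0$ and all $u\in U_{ad}$. The inequality is the projection formula. The equation says that $-\bar p_t+\Lambda\bar p=g$ in the sense of distributions, where
\[
g=\rho\bar p+\f'(\bar y)\bar p-\bar y\in L^2(I;V').
\]
The coefficients of $\bar p$ with respect to $e_j$ are square integrable. Therefore they are given by $\bar p_j(t)=\int_t^\infty e^{-\lambda_j(s-t)}g_j(s)\,ds$, and $\lambda_j\|\bar p_j\|_{L^2(I)}\le\|g_j\|_{L^2(I)}$. Thus $\bar p\in L^2(I;V)$. Now $g\in\Liy$, and the same bound gives $\bar p\in W$.

Any adjoint state in $W$ tends to $0$, so that $B^*\bar p(t)=\alpha\bar u(t)$ for large $t$. Uniqueness follows from Lemma \ref{lem:stab}(ii).
\end{proof}

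\subsection{Regularity of extremals}

\begin{lemma}\label{lem:smooth}
Let $(y,p)$ be an extremal with $\|y\|_W+\|p\|_W\le R$. Then $y$ and $p$ are locally Lipschitz continuous from $I$ to $Y$, and
\[
\|y(t)\|_{\DA}+\|p(t)\|_{\DA}\le C_R\,\hat t^{-1/2}\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Let $v=(y(\cdot+h)-y)/h$ and $q=(p(\cdot+h)-p)/h$ with $h>0$. These elements of $W$ are bounded in $\Liy$ uniformly in $h$. They solve $v_t+\Lambda v=g_1$ and $-q_t+\Lambda q=g_2$, where
\[
\|g_i(t)\|_{V'}\le C_R\big(\|v(t)\|_Y+\|q(t)\|_Y\big)
\]
by the dual form of \eqref{eq:prod} and the Lipschitz continuity of $\PP$. The energy estimates give $\frac d{dt}\|v\|_Y^2\le\|g_1\|_{V'}^2$ and $-\frac d{dt}\|q\|_Y^2\le\|g_2\|_{V'}^2$. Hence $\|q(t)\|_Y\le C_R$, and $\|v(t)\|_Y^2\le\|v(s)\|_Y^2+C_R$ for $s<t$. Averaging over $s\in(0,t)$ yields $\|v(t)\|_Y^2\le C_R/\hat t$.

This proves the Lipschitz continuity and bounds $y_t$ and $p_t$. By \eqref{eq:OS} the asserted estimate holds for almost every $t$. It extends to every $t$ by weak lower semicontinuity.
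\end{proof}

\section{Junction times of optimal controls}

\subsection{The optimality system in imaginary time}

We write $z=t+i\tau$ and $\bar\partial=\frac12(\partial_t+i\partial_\tau)$. In this subsection all spaces and operators are complexified.

\begin{prop}\label{prop:ext}
For every $R>0$ there are $c\in(0,1]$ and $M>0$ with the following property. For each extremal with $\|y\|_W+\|p\|_W\le R$, the function $\sigma=\|\varphi\|_\calU^2-\eta^2$ has a locally Lipschitz continuous, complex valued extension $S$ to
\[
\calO=\{t+i\tau:\ t>0,\ |\tau|<c\,\hat t^{1/2}\}
\]
such that $|S|\le M$ and $|\bar\partial S(z)|\le M|S(\re z)|$ almost everywhere in $\calO$.
\end{prop}

\begin{proof}
Put $\zeta=(y,p)$ and $\pi=\PP(\varphi)-\varphi$. Then \eqref{eq:OS} reads
\begin{equation}\label{eq:ham}
\zeta_t=\calH\zeta+N(\zeta)+(B\pi,0),\qquad
\calH=\begin{pmatrix}A&\alpha^{-1}BB^*\\ \mathrm{Id}&-A\end{pmatrix},\qquad N(\zeta)=\big(\f(y),-\f'(y)p\big).
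\end{equation}
The defect $\pi$ is controlled by $\sigma$, since
\begin{equation}\label{eq:defect}
\|\pi(t)\|_\calU=(\|\varphi(t)\|_\calU-\eta)_+\le|\sigma(t)|/\eta .
\end{equation}
The operator $\calH$ is a bounded perturbation of the self-adjoint operator $\operatorname{diag}(A,-A)$. Hence $i\calH$, with domain $\DA^2$, generates a $C_0$-group on $Y^2$. For $|\tau|\le1$ the operators $e^{i\tau\calH}$ are uniformly bounded on $Y^2$ and on $\DA^2$. By interpolation they are uniformly bounded on $V^2$.

\step{1}{Estimates for $N$}
For $0<s\le1$ put $\|v\|_{(s)}=\|v\|_V+s^{1/2}\|v\|_{\DA}$, and use the same notation for pairs. With $\theta=1/(2m-2)$ we have
\[
\|v\|_{L^\infty}\le C\|v\|_{H^1}^{1-2\theta}\|v\|_{H^2}^{2\theta}\le Cs^{-\theta}\|v\|_{(s)} .
\]
For $d\le2$ this follows from $H^{1+2\theta}\subset L^\infty$. For $d=3$ we have $\theta=1/4$, and it is Agmon's inequality. The space $\DA$ is an algebra for both boundary conditions, and for $k=1,2$
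\[
\|vw\|_{H^k}\le C\big(\|v\|_{L^\infty}\|w\|_{H^k}+\|w\|_{L^\infty}\|v\|_{H^k}\big).
\]
Hence $\|vw\|_{(s)}\le Cs^{-\theta}\|v\|_{(s)}\|w\|_{(s)}$. The polynomial $N$ has degree at most $m$, and $(m-1)\theta=1/2$. For $\|\zeta_1\|_{(s)},\|\zeta_2\|_{(s)}\le M_1$ we obtain
\begin{equation}\label{eq:N}
\|N(\zeta_1)-N(\zeta_2)\|_{(s)}\le C_{M_1}s^{-1/2}\|\zeta_1-\zeta_2\|_{(s)},\qquad\|N'(\zeta_1)\|_{L^\infty}\le C_{M_1}s^{-1/2},
\end{equation}
where $N'$ is the Jacobian matrix of $N$.

\step{2}{Construction of the extension}
By Lemma \ref{lem:smooth}, $\|\zeta(t)\|_{(\hat t)}\le C_R$. For each $t>0$ consider
\begin{equation}\label{eq:NLS}
\partial_\tau Z=i\big(\calH Z+N(Z)\big),\qquad Z(t,0)=\zeta(t).
\end{equation}
We apply the contraction principle to its Duhamel form, using \eqref{eq:N} with $s=\hat t$. This gives $c\in(0,1]$ and $M_1$, depending on $R$ but not on $t$, and a solution for $|\tau|\le c\,\hat t^{1/2}$ with $\|Z(t,\tau)\|_{(\hat t)}\le M_1$. As a function of $\tau$ it is continuous in $\DA^2$ and continuously differentiable in $Y^2$.

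The difference of two solutions $Z^1,Z^2$ of the differential equation in \eqref{eq:NLS} solves
\begin{equation}\label{eq:diff}
\partial_\tau\chi=i\Big(\calH+\int_0^1N'\big(Z^1+\lambda(Z^2-Z^1)\big)\,d\lambda\Big)\chi .
\end{equation}
Gronwall's inequality and Lemma \ref{lem:smooth} show that $Z:\calO\to Y^2$ is locally Lipschitz continuous. Since $Z$ is locally bounded in $\DA^2$, it is also continuous with values in $L^\infty(\Omega)^2$.

\step{3}{The Cauchy--Riemann defect}
Fix a time $t$ at which $\zeta$ is differentiable in $Y^2$ and \eqref{eq:ham} holds. Almost every $t$ has this property. Let $\mathcal T(\tau)\in\calL(Y^2)$ be the mild solution operator of
\[
\partial_\tau\chi=i\big(\calH+N'(Z(t,\tau))\big)\chi
\]
with initial time $\tau=0$. It is complex linear. By \eqref{eq:N} its norm is at most $C\exp(C|\tau|\hat t^{-1/2})$, which is bounded on $\calO$.

Apply \eqref{eq:diff} with $Z^1=Z(t,\cdot)$, first for $Z^2=Z(t+h,\cdot)$ and then for $Z^2=Z(t,\cdot+h)$. As $h\to0$, the coefficients converge to $N'(Z(t,\tau))$ in $L^\infty(\Omega)$, locally uniformly in $\tau$. The difference quotients at $\tau=0$ converge in $Y^2$. Therefore
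\[
\partial_tZ(t,\tau)=\mathcal T(\tau)\,\zeta_t(t),\qquad\partial_\tau Z(t,\tau)=i\,\mathcal T(\tau)\big(\calH\zeta(t)+N(\zeta(t))\big).
\]
Together with \eqref{eq:ham} this gives
\begin{equation}\label{eq:CR}
\bar\partial Z(t,\tau)=\tfrac12\,\mathcal T(\tau)\,(B\pi(t),0).
\end{equation}

Let $\Phi$ be the image of the second component of $Z$ under $\alpha^{-1}B^*$. Put $S=[\Phi,\Phi]-\eta^2$, where $[\cdot,\cdot]$ is the complex \emph{bilinear} extension of the inner product of $\calU$. Then $S$ extends $\sigma$, and it is bounded and locally Lipschitz continuous. Finally $\bar\partial S=2[\Phi,\bar\partial\Phi]$, so the last claim follows from \eqref{eq:CR} and \eqref{eq:defect}.
\end{proof}

\subsection{A nonlocal Cauchy--Riemann inequality}

Let $\BD$ be the open unit disc.

\begin{lemma}\label{lem:disc}
Let $S:\BD\to\mathbb C$ be locally Lipschitz continuous with $|S|\le1$ and $|\bar\partial S(z)|\le\frac1{12}|S(\re z)|$ almost everywhere. Let $x\in[-\frac12,\frac12]$ with $S(x)\neq0$, and put $L=\log(2/|S(x)|)$. Define $E_\eps=\{a\in(-1,1):|S(a)|\le\eps\}$. Then for $0<\eps<1$ and $\delta>0$,
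\[
\sum_{a\in E_0}(1-a^2)\le12L,\qquad|E_\eps|\le\frac{15L}{\log(1/\eps)},\qquad\big|\{a\in E_\eps:1-a^2\ge\delta\}\big|\le4e\,\eps^{\delta/(6L)} .
\]
\end{lemma}

\begin{proof}
For $a\in(-1,1)$ let $g(z,a)=\log|(1-az)/(z-a)|$ be the Green function of $\BD$. The quantity
\[
e^{-2g(t+i\tau,a)}=\frac{(t-a)^2+\tau^2}{(1-at)^2+a^2\tau^2}
\]
increases with $\tau^2$, because $|t-a|\le|1-at|$. Hence
\begin{equation}\label{eq:mono}
g(z,a)\le g(\re z,a).
\end{equation}
This compensates for the nonlocality. Since $|x|\le\frac12$, we also have
\begin{equation}\label{eq:glow}
g(x,a)\ge\frac{1-e^{-2g(x,a)}}2=\frac{(1-x^2)(1-a^2)}{2(1-ax)^2}\ge\frac{1-a^2}6 .
\end{equation}

\step{1}{A weighted maximum principle}
Let $\mu$ be a finite positive measure with compact support in $(-1,1)$, and let $\phi=\int g(\cdot,a)\,d\mu(a)$. Call $\mu$ \emph{admissible} if $w=|S|e^\phi$ extends continuously to $\BD$ with $w\le1$ on $\supp\mu$. We claim that then $w\le2$ in $\BD$.

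Since $\phi$ tends to $0$ at $\partial\BD$, the number $\bar w=\sup w$ is finite. Suppose that $\bar w>2$. The closure of the open set $O=\{w>\bar w/2\}$ is then a compact subset of $\BD\setminus\supp\mu$ on which $S\ne0$. For $z\in O$, \eqref{eq:mono} gives
\[
|S(\re z)|\le\bar w\,e^{-\phi(\re z)}\le\bar w\,e^{-\phi(z)}<2|S(z)| .
\]
Thus $|\bar\partial S/S|\le\frac16$ almost everywhere in $O$, and we can use the similarity principle there. Let $T$ be the convolution of $\one_O\,\bar\partial S/S$ with $1/(\pi z)$. It is continuous, belongs to $W^{1,2}_{loc}$, and satisfies $\bar\partial T=\bar\partial S/S$ in $O$, see \cite[Chapter I]{Vek}. The integral of $1/|z|$ over any unit disc is at most $2\pi$, so $|T|\le\frac13$.

By Weyl's lemma $Se^{-T}$ is holomorphic in $O$. Hence $\log w-\re T$ is harmonic in $O$ and continuous on $\bar O$. Since $w=\bar w/2$ on $\partial O$, the maximum principle yields
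\[
\log\bar w-\tfrac13\le\log(\bar w/2)+\tfrac13 .
\]
This contradicts $\log2>\frac23$, and the claim is proved. In particular $\phi(x)\le L$. By \eqref{eq:glow}, every admissible measure satisfies
\begin{equation}\label{eq:mass}
\int(1-a^2)\,d\mu(a)\le6L .
\end{equation}

\step{2}{Three admissible measures}
Let $a_1,\dots,a_n\in E_0$ be distinct. The measure with mass $\frac12$ at each $a_j$ is admissible, since $w=O(|z-a_j|^{1/2})$ near $a_j$. Now \eqref{eq:mass} gives the first estimate.

Next let $E\subset E_\eps$ be compact with $|E|>0$. A measure with bounded density on $E$ has a continuous potential $\phi$. It is admissible if $\phi\le\log(1/\eps)$ on $E$. For $t\in(-1,1)$ we have
\[
\int_{-1}^1\frac{g(t,a)}{1-a^2}\,da=\int_{-1}^1\frac{\log(1/|a|)}{1-a^2}\,da=\frac{\pi^2}4,
\]
by M\"obius invariance, and also
\[
\int_Eg(t,a)\,da\le\int_E\log\frac2{|t-a|}\,da\le|E|\log\frac{4e}{|E|}.
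\]
Consequently the measures
\[
\frac{4\log(1/\eps)}{\pi^2}\,\frac{\one_E\,da}{1-a^2}\qquad\text{and}\qquad\frac{\log(1/\eps)}{|E|\log(4e/|E|)}\,\one_E\,da
\]
are admissible. For the first one, \eqref{eq:mass} gives $|E|\log(1/\eps)\le\frac32\pi^2L\le15L$. If $1-a^2\ge\delta$ on $E$, the second one gives $\delta\log(1/\eps)\le6L\log(4e/|E|)$. Taking the supremum over $E$ proves the other two estimates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:junction}}

Take $S,c,M$ from Proposition \ref{prop:ext}, and increase $M$ so that $M\ge3\eta$. Let $r=\min\{c^2/2,1/(12M)\}$. For integers $k\ge1$, the points of the disc $|z-kr|<r$ satisfy $\tau^2<2r\hat t$. These discs therefore lie in $\calO$, and
\[
S_k(z)=S(kr+rz)/M,\qquad z\in\BD,
\]
satisfies the two inequalities required in Lemma \ref{lem:disc}. Put
\[
L_k=\min_{-1/2\le x\le1/2}\log\big(2/|S_k(x)|\big)\in[\log2,\infty].
\]

We first bound $L_k$ by working backwards in time. If $L_{k+1}<\infty$, the lemma shows that $|S_{k+1}|\le e^{-31L_{k+1}}$ holds only on a subset of $(-1,1)$ of measure less than $\frac12$. Hence it fails at some $a\in(-1,-\frac12)$. Since $S_k(a+1)=S_{k+1}(a)$, we conclude that
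\[
L_k\le\log2+31L_{k+1}\le32L_{k+1}.
\]
Call $k$ \emph{relevant} if $\|\varphi\|_\calU\ge\eta/2$ somewhere in $I_k=((k-1)r,(k+1)r)$. We have $\sup_{I_k}\|\varphi\|_\calU^2\le C_r\|\varphi\|^2_{H^1(I_k;\calU)}$. Hence the number of relevant indices is bounded by some $n$ which depends on the extremal only through $R$. For every other index, $|\sigma|\ge3\eta^2/4$ on $I_k$. Each block $k,\dots,k+n$ contains such an index, and thus
\[
L_k\le32^n\log\frac{8M}{3\eta^2}\qquad\text{for all }k\ge1 .
\]

For $0\le\eps\le\frac12\min(\eta,1)$ the set $\Theta_\eps$ meets only intervals $I_k$ with relevant $k$. On $\Theta_\eps$ we have $|\sigma|\le3\eta\eps\le M\eps$. Moreover, each $t>0$ can be written as $t=kr+ra$ with $k\ge1$ and $1-a^2\ge\hat t/2$. Summing the estimates of Lemma \ref{lem:disc} over the relevant indices gives \eqref{eq:junction}. \qed

\section{Differentiability of solutions and of the value function}

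\subsection{The linearized optimality system}

For $x\in\calU$ define
\[
D(x)=\mathrm{Id}\quad\text{if }\|x\|\le\eta,\qquad D(x)=\frac\eta{\|x\|}\Big(\mathrm{Id}-\frac{x\otimes x}{\|x\|^2}\Big)\quad\text{if }\|x\|>\eta .
\]
These operators are self-adjoint with $0\le D(x)\le\mathrm{Id}$. Away from the sphere $\|x\|=\eta$ we have $D=\PP'$, and $D$ is Lipschitz continuous on each side of the sphere. Define $G:W^2\to\Liy^2\times V$ by
\[
G(y,p)=\big(y_t-Ay-\f(y)-B\,\PP(\alpha^{-1}B^*p),\ \ p_t+Ap+\f'(y)p-y,\ \ y(0)\big).
\]
Recall that $G$ is strictly differentiable at $\zeta$ if $G(\zeta_1)-G(\zeta_2)=G'(\zeta)(\zeta_1-\zeta_2)+o(\|\zeta_1-\zeta_2\|)$ as $\zeta_1,\zeta_2\to\zeta$.

\begin{lemma}\label{lem:strict}
The map $G$ and the map $(y,p)\mapsto\PP(\alpha^{-1}B^*p)\in U$ are strictly differentiable at every extremal. Their derivatives are continuous in operator norm on the set of extremals.
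\end{lemma}

\begin{proof}
Only the projection needs attention. Let $\varphi$ and $\Theta_\eps$ belong to an extremal, and let $\varphi_1,\varphi_2\in U$ satisfy $\|\varphi_i-\varphi\|_\infty\le\eps$, the norm being that of $L^\infty(I;\calU)$. For $t\notin\Theta_\eps$, the closed ball of radius $\eps$ around $\varphi(t)$ does not meet the sphere. Hence
\begin{align*}
\|\PP(\varphi_1)-\PP(\varphi_2)-D(\varphi)(\varphi_1-\varphi_2)\|_U&\le C\eps\|\varphi_1-\varphi_2\|_U+2|\Theta_\eps|^{1/2}\|\varphi_1-\varphi_2\|_\infty,\\
\|(D(\varphi_1)-D(\varphi))\psi\|_U&\le C\eps\|\psi\|_U+|\Theta_\eps|^{1/2}\|\psi\|_\infty .
\end{align*}
The operator $B^*$ is bounded from $W$ to $U\cap L^\infty(I;\calU)$, and $|\Theta_\eps|\to0$ as $\eps\to0$ by Theorem \ref{thm:junction}. Both claims follow.
\end{proof}

At an extremal, the equation $G'(y,p)(v,q)=(0,0,h)$ reads
\begin{equation}\label{eq:lin}
\begin{aligned}
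v_t&=Av+\f'(y)v+BD(\varphi)\psi,&v(0)&=h,\\
q_t&=-Aq-\f'(y)q-\f''(y)pv+v,\qquad&\psi&=\alpha^{-1}B^*q .
\end{aligned}
\end{equation}
Integrating $\frac d{dt}(v,q)_Y$ over $I$ gives
\begin{equation}\label{eq:energy}
-(q(0),h)_Y=\int_0^\infty\Big(\|v\|_Y^2+\alpha(D(\varphi)\psi,\psi)_\calU-(p,\f''(y)v^2)_Y\Big)dt .
\end{equation}

\begin{lemma}\label{lem:iso}
If a local solution satisfies \eqref{eq:SOC}, then $G'(\bar y,\bar p)$ is an isomorphism.
\end{lemma}

\begin{proof}
Let $(v,q)$ be in the kernel, and put $\bar\varphi=\alpha^{-1}B^*\bar p$ and $w=D(\bar\varphi)\psi$. Then $(v,w)\in\ker\calE$. Since $D\ge D^2$, \eqref{eq:energy} gives $Q(v,w)\le0$, so that $v=0$ and $w=0$. For large $t$ we have $D(\bar\varphi(t))=\mathrm{Id}$, and hence $B^*q(t)=0$. Lemma \ref{lem:stab}(ii) shows that $q=0$.

The same argument shows that $G'(0,0)$ is injective. It is also surjective. Indeed, given $(r,g,h)$, minimize $J(v+g,w)$ over $W\times U$ subject to $v_t=Av+Bw+r$, $v(0)=h$. The constraint operator is surjective by \eqref{A1}. A minimizer exists, because feasible pairs satisfy
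\begin{equation}\label{eq:apriori}
\|v\|_W\le C\big(\|h\|_V+\|\rho v+Bw+r\|_{\Liy}\big).
\end{equation}
As in Proposition \ref{prop:adj}, its multiplier $q$ lies in $W$. The optimality conditions say that $G'(0,0)(v,q)=(r,g,h)$.

Finally, the first two components of $(G'(\bar y,\bar p)-G'(0,0))(v,q)$ are bounded in $Y$, at time $t$, by $\gamma(t)(\|v(t)\|_V+\|q(t)\|_V)$. Here $\gamma$ is bounded and $\gamma(t)\to0$ as $t\to\infty$. The third component is zero. Since $W\to L^2(0,T;V)$ is compact for each $T$, this difference is a compact operator. Hence the injective operator $G'(\bar y,\bar p)$ is Fredholm of index zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C2}}

\step{1}{A $C^1$ family of extremals}
A map between Banach spaces which is strictly differentiable at a point, with invertible derivative, has a Lipschitz continuous local inverse \cite{Lea}. By Lemmas \ref{lem:strict} and \ref{lem:iso} this applies to $G$ at $(\bar y,\bar p)$. For $y_0$ in a small ball $\calB$ around $\bar y_0$ we obtain extremals $(y,p)=G^{-1}(0,0,y_0)$, and we put $u=\PP(\varphi)$.

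Lemma \ref{lem:strict} applies at each of these extremals. After shrinking $\calB$, the operators $G'(y,p)$ have uniformly bounded inverses which depend continuously on $y_0$. Therefore $y_0\mapsto(y,u,p)$ is of class $C^1$. Its derivative in the direction $h$ is $(v,D(\varphi)\psi,q)$, with $(v,q)$ the solution of \eqref{eq:lin}.

\step{2}{Local optimality}
Let $(y+v,u+w)$ be feasible for the initial state $y_0+v(0)$, and put $\mathcal R=\f(y+v)-\f(y)-\f'(y)v$. Testing the adjoint equation with $v$ gives
\[
(y,v)_{\Liy}=-(p(0),v(0))_Y-(p,Bw+\mathcal R)_{\Liy}.
\]
Since $(\alpha u-B^*p,w)_U\ge0$, it follows that
\begin{equation}\label{eq:expand}
J(y+v,u+w)-J(y,u)\ge-(p(0),v(0))_Y+J(v,w)-(p,\mathcal R)_{\Liy}.
\end{equation}
Suppose that $v(0)=0$, that $\|(y,p)-(\bar y,\bar p)\|_{W^2}<\varrho\le1$, and that $\|y+v-\bar y\|_W<\varrho$. By \eqref{eq:prod}, the right hand side of \eqref{eq:expand} is at least $\frac12Q(v,w)-C\varrho\|v\|_W^2$. Moreover
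\[
\calE(v,w)=\big(\f(y+v)-\f(y)-\f'(\bar y)v,\ 0\big)
\]
has norm at most $C\varrho\|v\|_W$. As $\calE$ is surjective, $(v,w)$ lies within distance $C\varrho\|v\|_W$ of $\ker\calE$. By \eqref{eq:SOC} the right hand side of \eqref{eq:expand} is therefore at least $(\frac\kappa2-C\varrho)\|(v,w)\|_{W\times U}^2$. Choosing first $\varrho$ and then $\calB$ small proves (i).

\step{3}{The derivatives of $\V$}
Apply \eqref{eq:expand} to the solutions for $y_0$ and $y_0+h$, and then exchange their roles. By the Lipschitz continuity from Step 1,
\[
\V(y_0+h)-\V(y_0)=-(p(0),h)_Y+O(\|h\|_V^2).
\]
Since $y_0\mapsto p(0)\in V$ is of class $C^1$, we have $\V\in C^2(\calB)$. With $q$ from \eqref{eq:lin},
\begin{equation}\label{eq:hess}
\V''(y_0)(h,h')=-(q(0),h')_Y .
\end{equation}

\step{4}{The modulus of continuity}
The estimates in Lemma \ref{lem:strict} would only give the square root of the desired modulus. We use the symmetry of the Hessian instead. For $i=1,2$ let $(y_i,p_i,\varphi_i)$ belong to $y_0^i\in\calB$, and let $(v_i,q_i,\psi_i)$ solve the corresponding system \eqref{eq:lin} with datum $h_i$, where $\|h_i\|_V\le1$. Integrating $\frac d{dt}[(v_1,q_2)_Y-(v_2,q_1)_Y]$ over $I$ and using \eqref{eq:hess}, we find
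\begin{align*}
\big[\V''(y_0^2)-\V''(y_0^1)\big](h_1,h_2)={}&\alpha\int_0^\infty\big((D(\varphi_1)-D(\varphi_2))\psi_1,\psi_2\big)_\calU\,dt\\
&+\int_0^\infty\!\!\int_\Omega\big(\f'(y_1)-\f'(y_2)\big)(v_1q_2+v_2q_1)\,dx\,dt\\
&+\int_0^\infty\!\!\int_\Omega\big(\f''(y_1)p_1-\f''(y_2)p_2\big)v_1v_2\,dx\,dt .
\end{align*}
Let $\eps=C_1\|y_0^1-y_0^2\|_V$, where $C_1>0$ is a Lipschitz constant of $y_0\mapsto\varphi\in L^\infty(I;\calU)$. By \eqref{eq:prod} the last two integrals are $O(\eps)$. Let $\Theta_\eps$ belong to $\varphi_1$. Outside this set $\|D(\varphi_1)-D(\varphi_2)\|\le C\eps$. The functions $\psi_1,\psi_2$ are bounded in $U$ and in $L^\infty(I;\calU)$. Hence
\begin{equation}\label{eq:final}
\|\V''(y_0^1)-\V''(y_0^2)\|_{\calL(V,V')}\le C\big(\eps+|\Theta_\eps|\big).
\end{equation}
The constant in Theorem \ref{thm:junction} is uniform on $\calB$. After shrinking $\calB$ once more, \eqref{eq:modulus} follows.

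If $\|\varphi(0)\|_\calU\ne\eta$ at some $y_0\in\calB$, then by continuity there is $\delta>0$ such that $\Theta_\eps\subset[\delta,\infty)$ for all small $\eps$ and all initial states near $y_0$. Now \eqref{eq:final} and the third bound in \eqref{eq:junction} give (iii). \qed

\section{Applications and examples}

\subsection{Global value functions and the Schl\"ogl model}

\begin{clr}\label{cor:global}
Let \eqref{A1} and \eqref{A2} hold. The global value function is of class $C^2$, and satisfies \eqref{eq:modulus} locally, on the following sets.
\begin{enumerate}
\item[(a)] If $\f=0$, on the whole set where it is finite. This set is open in $V$.
\item[(b)] If $e^{At}$ is exponentially stable, on a ball $\|y_0\|_V<\delta$ whose radius is independent of $\eta$.
\end{enumerate}
\end{clr}

\begin{proof}
(a) Estimate \eqref{eq:apriori} shows that a solution exists whenever there is a feasible pair, and that \eqref{eq:SOC} holds. By convexity, the local solutions from Theorem \ref{thm:C2} are global ones.

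(b) All constants in this proof are independent of $\eta$. Solutions of \eqref{eq:state} in $W$ are unique by Gronwall's inequality. By the contraction principle they exist for small $(y_0,u)\in V\times U$ and depend Lipschitz continuously on these data. Let $\|y_0\|_V<\delta$ with $\delta$ small. Comparison with $u=0$ gives a minimizing sequence with $\|u\|_U+\|y\|_W\le C\delta$. A weak limit of it is a solution, by \eqref{eq:prod} and the compactness of $W\to L^2(0,T;V)$.

The adjoint equation gives $\|p\|_W\le C\delta\|p\|_W+C\delta$. Hence $\|(y,p)\|_{W^2}\le C_2\delta$. On $\ker\calE$ we have $\|v\|_W\le C\|w\|_U$, and \eqref{eq:SOC} follows for small $\delta$. It remains to see that the nearby local solutions from Theorem \ref{thm:C2} are global. We may assume that their extremals have norm at most $2C_2\delta$. In \eqref{eq:expand}, let $(y,u)$ be one of them, and let $(y+v,u+w)$ be the global solution constructed above for the same initial state. Then $\|v\|_W\le C\|w\|_U$, and thus $0\ge(\frac\alpha2-C\delta)\|w\|_U^2$. Therefore $w=0$.
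\end{proof}

For the Schl\"ogl model $y_t=\Delta y+ay(y-\xi_1)(y-\xi_2)+Bu$ with $a<0$ and Neumann conditions, \eqref{A2} holds for $d\le3$, with $c_0=a\xi_1\xi_2$. Under \eqref{A1}, Theorem \ref{thm:junction} applies to all its local solutions, and Theorem \ref{thm:C2} to those which satisfy \eqref{eq:SOC}. If $\xi_1\xi_2>0$, part (b) applies for every $B$. The same is true of $y_t=\Delta y+ky^4+Bu$ with Dirichlet conditions and $d\le2$. Since $\delta$ does not shrink with $\eta$, part (b) is not confined to initial states so small that the constraint plays no role.

\subsection{Optimality of the logarithmic modulus}

From now on $A$ is the Dirichlet Laplacian, $\Lambda=-A$ and $\f=0$. The initial state $y_*$ will be the steady state for the saturated control $u=\eta$, plus a perturbation whose effect on the optimal control is of size $e^{-c/t}$ at most.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
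Replacing $(u,\eta,b)$ by $(\sqrt\alpha\,u,\sqrt\alpha\,\eta,b/\sqrt\alpha)$, we may assume that $\alpha=1$. With $b_j=(b,e_j)_Y$ the hypothesis becomes $\sum_jb_j^2/\lambda_j^2\le\frac12$.

\step{1}{The unconstrained feedback}
Consider the following discrete form of Chandrasekhar's $H$-equation:
\[
r_i=\Big(1+\sum_j\frac{b_j^2\,r_j}{2\lambda_j(\lambda_i+\lambda_j)}\Big)^{-1},\qquad i\in\mathbb N .
\]
The right hand side is a contraction on $[0,1]^{\mathbb N}$ in the supremum norm, with constant $\frac14$. Its fixed point satisfies $\frac45\le r_i\le1$. Put $k_j=r_jb_j/(2\lambda_j)$ and $k=\sum_jk_je_j$. Define a self-adjoint operator $\Pi\in\calL(Y)$ by
\[
(\Pi v,v)_Y=\int_0^\infty\Big(\|e^{At}v\|_Y^2-(k,e^{At}v)_Y^2\Big)dt .
\]
Its matrix is $(\delta_{ij}-k_ik_j)/(\lambda_i+\lambda_j)$. Hence $(\Pi b)_i=b_i/(2\lambda_i)-k_i(r_i^{-1}-1)=k_i$, that is, $\Pi b=k$. If $(y,u)\in W\times U$ solves $y_t=Ay+ub$, then integration of $\frac d{dt}(\Pi y,y)_Y$ gives
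\begin{equation}\label{eq:square}
2J(y,u)=(\Pi y(0),y(0))_Y+\int_0^\infty\big(u+(k,y)_Y\big)^2dt .
\end{equation}
The kernel $\gamma(t)=(k,e^{At}b)_Y=\sum_jk_jb_je^{-\lambda_jt}$ is nonnegative, and $\Gamma=\int_0^\infty\gamma\,dt\le\frac14$.

\step{2}{A control with flat contact}
Choose a nonnegative $\xi\in C_c^\infty(\Omega)\setminus\{0\}$ whose support has distance $\ell>0$ from that of $b$, and put $\omega(t)=(b,e^{At}\xi)_Y$. Strict positivity of the heat kernel and the Davies--Gaffney estimate \cite{Dav} give
\[
0<\omega(t)\le e^{-\ell^2/(4t)}\|b\|_Y\|\xi\|_Y,\qquad t>0.
\]
Normalize $\xi$ so that $\int_0^\infty\omega\,dt=\eta(1+\Gamma)$, and define
\[
y_*=\eta\Lambda^{-1}b-\sum_j\frac{2}{r_j}(\xi,e_j)_Y\,e_j\ \in V .
\]
By construction,
\begin{equation}\label{eq:output}
(k,e^{At}y_*)_Y=\eta\int_t^\infty\gamma\,ds-\int_t^\infty\omega\,ds,\qquad(k,y_*)_Y=-\eta .
\end{equation}
Since $\Gamma<1$, the Volterra equation $u+\gamma*u=-(k,e^{At}y_*)_Y$ has a continuous solution $u_*\in L^2(I)$. The associated state $y\in W$ with $y(0)=y_*$ satisfies $u_*=-(k,y)_Y$. By \eqref{eq:output}, the function $\Psi=\eta-u_*$ solves
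\[
\Psi+\gamma*\Psi=H,\qquad H(t)=\int_0^t\omega\,ds .
\]
As $H$ is increasing and $\Gamma\le\frac14$, we get $\max_{[0,t]}|\Psi|\le\frac43H(t)$, and then $|\Psi-H|\le\frac13H$. Also $0<H\le\frac54\eta$ on $I$. Thus $0<\Psi<2\eta$ on $I$, and
\begin{equation}\label{eq:flat}
|u_*(t)|<\eta\quad\text{for }t>0,\qquad \eta-u_*(t)\le Ce^{-\ell^2/(4t)}\quad\text{for }0<t\le1 .
\end{equation}

\step{3}{The Hessian along the ray through $y_*$}
Let $\varphi_s$ belong to the solution for the initial state $(1+s)y_*$. For $-1\le s\le0$ the control $(1+s)u_*$ is admissible, and by \eqref{eq:square} it is optimal. Its values on $I$ lie in $(-\eta,\eta)$. For these $s$ we therefore have
\[
\varphi_s=(1+s)u_*,\qquad2\V((1+s)y_*)=(1+s)^2(\Pi y_*,y_*)_Y .
\]
By Corollary \ref{cor:global}(a) and Theorem \ref{thm:C2}(i), $\V$ is of class $C^2$ near $y_*$, and $s\mapsto\varphi_s\in L^\infty(I)$ is differentiable at $0$. The derivatives can be computed from the side $s<0$. It follows that
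\[
\V''(y_*)(y_*,y_*)=(\Pi y_*,y_*)_Y,\qquad\|\varphi_s-(1+s)u_*\|_\infty=o(s).
\]
Now let $s>0$ be small and $t_s=\ell^2/(8\log(1/s))$. By \eqref{eq:flat}, $u_*=\eta+O(s^2)$ on $[0,t_s]$. This proves $|\Theta_s|\ge t_s$ for the solution at $y_*$. It also gives $\varphi_s=\eta+s\eta+o(s)>\eta$ on $[0,t_s]$.

Let $(v,\psi)$ come from \eqref{eq:lin} at $(1+s)y_*$ with $h=y_*$, and put $w=D(\varphi_s)\psi$. Since $\calU=\BR$, $D$ takes only the values $0$ and $1$. By \eqref{eq:energy} and \eqref{eq:hess},
\[
\V''((1+s)y_*)(y_*,y_*)=2J(v,w).
\]
On $[0,t_s]$ we have $w=0$, and so $v(t)=e^{At}y_*$. From \eqref{eq:square} and \eqref{eq:output} we conclude that, for small $s$,
\[
\big[\V''((1+s)y_*)-\V''(y_*)\big](y_*,y_*)\ge\int_0^{t_s}(k,e^{At}y_*)_Y^2\,dt\ge\frac{\eta^2t_s}2 . \qedhere
\]
\end{proof}

\subsection{Accumulation of junction times}

The last result shows that the exception $t=0$ in Theorem \ref{thm:junction} does occur, and that the theorem does not extend to box constraints.

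\begin{prop}\label{prop:chatter}
Let $A$ be the Dirichlet Laplacian, $\f=0$ and $\alpha=\eta=1$.
\begin{enumerate}
\item[(a)] There are $B\in\calL(\BR,Y)$ and $y_0\in V$ for which the optimal control has infinitely many active and inactive arcs accumulating at $t=0$.
\item[(b)] Let $\calU=\BR^2$, and replace the norm constraint by $u(t)\in[-1,1]^2$. There are $B\in\calL(\BR^2,Y)$ and $y_0\in V$ for which the first component of the optimal control has infinitely many active and inactive arcs accumulating at $t=1$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose eigenvalues $2\le\mu_0<\mu_1<\dots$ of $\Lambda$ with $\mu_{n+1}/\mu_n\to\infty$, and normalized eigenfunctions $\chi_n$. The range of $B$ will lie in their closed span. Put $\beta_n=B^*\chi_n$ and $\kappa_n(t)=\frac12\mu_ne^{-\mu_n|t|}$, and extend controls by zero to $t<0$. Solving the state and adjoint equations mode by mode gives
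\begin{equation}\label{eq:WH}
\varphi=g-\calK u,\qquad g(t)=-\tfrac12B^*\Lambda^{-1}e^{At}y_0,\qquad\calK u=\sum_n\mu_n^{-2}\beta_n\beta_n^{\top}\,\kappa_n*u .
\end{equation}
We have $(\calK u)''=\sum_n\beta_n\beta_n^\top(\kappa_n*u-u)$. Hence the norms of $\calK$ on $L^2(I)$ and from $L^\infty(I)$ to $W^{2,\infty}(I)$ are at most $C\sum_n|\beta_n|^2$. By \eqref{eq:expand}, any $u\in U$ with $u=\PP(\varphi)$ is the unique optimal control. This remains true in case (b), with $\PP$ the projection onto the square. Below, $\nu>0$ is a small parameter.

\medskip
(a) Let $\beta_n=\nu\mu_n^{-1/8}$. For arbitrary $g_0,g_1\in\BR$, the function
\[
g(t)=g_0e^{-\mu_0t}+g_1e^{-\mu_1t}+\sum_{n\ge2}(-1)^n\mu_n^{-7/4}e^{-\mu_nt}
\]
arises from an initial state with coefficients $O(\mu_n^{-5/8})$, which lies in $V$. Given $u$, determine $g_0,g_1$ by requiring that $\varphi=g-\calK u$ satisfies $\varphi(0)=1$ and $\varphi'(0)=0$. For small $\nu$, the map $u\mapsto\PP(\varphi)$ is a contraction on $L^2(I)\cap L^\infty(I)$. At its fixed point,
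\[
\varphi(t)-1=\sum_{n\ge2}(-1)^n\mu_n^{-7/4}\vartheta(\mu_nt)+O(t^2),\qquad\vartheta(x)=e^{-x}-1+x .
\]
We have $0<\vartheta(x)\le\min(x,x^2)$ for $x>0$. At $t=1/\mu_l$ the right hand side is therefore $\mu_l^{-7/4}((-1)^l\vartheta(1)+o(1))$ as $l\to\infty$. Its sign alternates, which proves (a).

\medskip
(b) Let $\beta_n=\nu(1,0)^\top$ for $n\le3$, let $\beta_n=\nu(0,1)^\top$ for $n=4,5$, and let
\[
\beta_n=\nu\mu_n^{-1/4}\big((-1)^n,1\big)^\top\qquad\text{for }n\ge6 .
\]
Take $y_0$ in the span of $\chi_0,\dots,\chi_5$. The first component of $g$ is then an arbitrary combination of $e^{-\mu_nt}$ with $n\le3$, and the second is an arbitrary combination of those with $n=4,5$. For bounded Lipschitz continuous $u$, \eqref{eq:WH} gives, almost everywhere in $I$,
\[
\varphi'''=B^*Bu'+\Xi,\qquad\Xi=g'''-\sum_n\beta_n\beta_n^\top\big(\kappa_n*u'+\kappa_nu(0)\big).
\]
Here $u'=0$ for $t<0$, and $\Xi$ is continuous on $I$. Given $u$, determine $g$ from the two Vandermonde systems
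\[
\varphi_1(1)=1,\quad\varphi_1'(1)=\varphi_1''(1)=\Xi_1(1)=0,\qquad\text{and}\qquad\varphi_2(1)=1,\quad\varphi_2'(1)=-1 .
\]
Let $\|u\|_*=\sup_te^t|u(t)|+\|u'\|_\infty$. Then $\|\PP(\varphi)\|_*\le C+C\nu^2\|u\|_*$, with $C$ independent of $\nu$. For small $\nu$, the map $u\mapsto\PP(\varphi)$ thus preserves the ball $\|u\|_*\le2C$, which is convex and compact in the supremum norm. The map is continuous there. Indeed, the terms $\kappa_n*u'+\kappa_nu(0)=\kappa_n'*u$ are continuous in $u$, and the series for $\Xi(1)$ converges uniformly on the ball. Schauder's theorem provides a fixed point.

At this fixed point $u_2$ leaves its bound at $t=1$ with slope $-1$, and $|u_1'|\le|\varphi_1'|$. Hence
\[
u'=(0,-\one_{(1,\infty)})^\top+\tilde u,\qquad|\tilde u(t)|\le C|t-1|\quad\text{a.e. in }\BR .
\]
The total variation of $|s|\kappa_n(s)$ is $2/e$, and $\kappa_n$ has integral one. Therefore
\[
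\int_\BR|\kappa_n(s+h)-\kappa_n(s)|\,|s|\,ds\le2h\qquad\text{for }h>0,
\]
and $\kappa_n*\tilde u(1-h)-\kappa_n*\tilde u(1)=O(h)$ uniformly in $n$. Also $\kappa_n*\one_{(1,\infty)}(1-h)=\frac12e^{-\mu_nh}$. Using $\Xi_1(1)=0$, we find for almost all small $h>0$
\[
-\varphi_1'''(1-h)=\frac{\nu^2}2\sum_{n\ge6}(-1)^n\mu_n^{-1/2}\big(1-e^{-\mu_nh}\big)+O(h).
\]
Three integrations give
\[
\frac{\varphi_1(1-h)-1}{h^3}=\frac{\nu^2}4\sum_{n\ge6}(-1)^n\mu_n^{-1/2}\tilde\vartheta(\mu_nh)+O(h),\qquad\tilde\vartheta(x)=\int_0^1(1-s)^2(1-e^{-xs})\,ds .
\]
Since $0<\tilde\vartheta(x)\le\min(x,1)$, the term $n=l$ dominates at $h=1/\mu_l$ for large $l$. So $\varphi_1-1$ changes sign infinitely often as $t\uparrow1$.
\end{proof}

\end{document}
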